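# Minimum-Volume-Constrained Nonnegative Matrix Factorization: Sparseness Without Pure Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—Minimum-volume-constrained nonnegative matrix factorization (MVC NMF) is known to return the sparsest encoding matrix when pure sources are present. This paper bounds its sparseness when they are absent. Let both factors have full rank $r\ge3$, and let the basis matrix be positive. Then the encoding matrix of every local minimum is unfactorable and has at least $r(r-1)/2+1$ zeros, and this number is attained. At every strict local minimum it has at least $r^2-r\sqrt{2r}$ zeros, and the order of the second term is optimal. Under a regularity condition, these two kinds of solutions reach, respectively, more than $1/2$ and at least $1-\sqrt{2/r}$ of the sparseness of every exact NMF with the same inner dimension. The condition holds for pure sources, for generic sparse encodings, and for data in general position. A generic sparse encoding that is a local minimum is exactly the sparsest. The bound for strict local minima is extended to basis matrices with zeros. Finally, for $r\ge4$, uniqueness fails on an open set of data.**

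***Index Terms*—Minimum-volume simplex, nonnegative matrix factorization, sparse representation, uniqueness.**

## NOTATION

| Symbol | Meaning |
|---|---|
| $\mathcal I_r$ | The set $\{1,\dots,r\}$. |
| $\mathbf 1,\ \mathbf 1_S,\ e_i$ | All-ones vector, indicator vector of $S$, $i$th unit vector. |
| $I,\ J$ | Identity matrix and all-ones matrix. |
| $h_t,\ x_i^T$ | Column $t$ of $H$ and row $i$ of $X$. |
| $\zeta(A)$ | Number of zero entries of $A$. |
| $U_S$ | Space of vectors supported on $S$ whose entries sum to zero. |
| $\succeq,\ \succ$ | Entrywise inequalities. |
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm. |

A matrix is *stochastic* if it is nonnegative and each column sums to one.

## I. INTRODUCTION

Nonnegative matrix factorization (NMF) writes an observation matrix as
$$V=WH, \tag{1}$$
with a nonnegative basis matrix $W$ and a nonnegative encoding matrix $H$ [2]. It yields parts when the factors are sparse. Since (1) usually has many solutions, a selection rule is needed. A common rule is to minimize the volume spanned by $W$ [3]. Two questions arise.

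1. Is the selected factorization unique?
2. How does its sparseness compare with that of the other factorizations?

Zhou, Xie, Yang, Yang, and He [1] answered both under the pure sources assumption, which requires each source to appear alone in some observation. In that case the minimum-volume solution is unique and the sparsest [1, Lemma 1]. Without the assumption, they proved that every local minimum has a zero in each row of $H$ [1, Proposition 5]. They asked whether this can be raised to $r-1$ zeros per row, in parallel with their sufficient condition for unfactorability.

Later work has concentrated on the first question. Uniqueness holds when $H$ is sufficiently scattered [4]–[6]. There are now robust versions of this result [7] and maximum-volume counterparts [8], [9]. Sufficient scattering presupposes $r-1$ zeros per row, so these theorems do not tell how much sparseness the criterion itself produces. Nor does the condition make the solution the sparsest, as Example 1 shows.

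The closest work on the second question is geometric. Klee [10] showed that the hull of the data contains the facet centroids of a locally minimal enclosing simplex. Some smallest enclosing triangle of a polygon has two sides flush with it [11], but the third side may touch at a single point. Thus the row-by-row conjecture of [1] already fails for $r=3$. Contact types of minimal simplices, especially tetrahedra, were studied in [12] and [13], and no novelty is claimed here for $r\le4$. For NMF without a volume criterion, Krone and Kubjas [14] showed that an infinitesimally rigid factorization has at least $r^2-r+1$ zeros in its two factors. Counting points on hyperplanes is the basis of the identifiability results in [15] and [16], and that idea is used in Proposition 2.

In this paper, the second question is treated for every rank and without pure sources. For a positive basis matrix, the guarantee of $r$ zeros in [1] is replaced by the exact bound $\binom r2+1$. For strict local minima it is replaced by $r^2-r\sqrt{2r}$, so the conjecture of [1] holds asymptotically on average over the rows. Under a regularity condition, these bounds give a comparison with every competing exact factorization. The resulting Theorem 1 contains [1, Lemma 1] as a special case. To our knowledge, no such comparison was available for general local minima.

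Section II proves the sparseness guarantees. Section III constructs solutions that show how far they can be improved. Section IV gives two examples concerning the assumptions, and Section V concludes. Longer proofs are in the appendices.

## II. SPARSE NMF

The following assumptions are made throughout:

- A1) $r\ge3$, and $W\in\mathbb R_+^{M\times r}$ and $H\in\mathbb R_+^{r\times N}$ have rank $r$;
- A2) $W$ and $H$ are stochastic.

As in [1], sparseness is measured by $\mathcal S(H)=\zeta(H)/(rN)$. A *competitor* of $(W,H)$ is any pair of nonnegative matrices with inner dimension $r$ such that $\widehat W\widehat H=WH$. By A1), $\widehat H=QH$ for an invertible matrix $Q$.

### A. NMF and Sparseness

Let $Z_i=\{t:h_{it}=0\}$, let $E_i$ be the span of the columns indexed by $Z_i$, and let $\rho_i=\dim E_i$.

*Definition 1:* The *defect* of row $i$ is $k_i=r-1-\rho_i\ge0$. The *total defect* is $k=\sum_i k_i$.

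Since $|Z_i|\ge\rho_i$, we have
$$\zeta(H)\ge r(r-1)-k. \tag{2}$$

For a nonzero vector $q$ with support $S$, put $Z(q)=\{t:q^Th_t=0\}$ and $Z_S=\bigcap_{i\in S}Z_i$. The zeros of $q^TH$ in $Z_S$ are inherited from $H$. The others arise by cancellation, and the next condition limits them.

*Definition 2:* $H$ is *regular* if, for every nonzero $q$ with $q^TH\succeq0$, the columns indexed by $Z(q)\setminus Z_S$ are linearly independent modulo the span of those indexed by $Z_S$.

We call $H$ *generic* if, after some positive rescaling of its columns, its nonzero entries are algebraically independent over $\mathbb Q$. For any fixed zero pattern, this holds almost surely when the nonzero entries are drawn from a joint density and the columns are then normalized.

*Proposition 1:* $H$ is regular in each of the following cases:

1. $H$ has pure sources, i.e., every $e_i$ is a column of $H$;
2. the data are in general position, i.e., any $r$ columns of $WH$ are linearly independent;
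3. $H$ is generic.

The proof is in Appendix A. For a regular matrix, the defect bounds what any competitor can gain.

*Proposition 2:* If $H$ is regular, then every competitor satisfies $\zeta(\widehat H)\le\zeta(H)+k$, and
$$\mathcal S(H)\ge\Big(1-\frac{k}{r(r-1)}\Big)\mathcal S(\widehat H). \tag{3}$$

*Proof:* Write $\widehat H=QH$, and order the rows of $Q$ so that its diagonal has no zero. Let $q^T$ be row $i$, with support $S\ni i$. Let $d$ be the rank of the columns indexed by $Z_S$.

The columns indexed by $Z(q)$ lie in a hyperplane, so regularity gives $|Z(q)|\le|Z_S|+r-1-d$. Since $Z_S\subseteq Z_i$, we also have $|Z_i|\ge|Z_S|+\rho_i-d$. Hence $|Z(q)|\le|Z_i|+k_i$. Summing over $i$ proves the first claim, and (3) follows from it and (2). ∎

### B. MVC NMF

The two models of [1], both posed over stochastic $W$ and $H$, are
$$\min\ \det(W^TW)\quad\text{s.t. } V=WH, \tag{4}$$
$$\min\ \tfrac12\|V-WH\|^2+\tfrac\alpha2\det(W^TW),\qquad\alpha>0. \tag{5}$$
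Uniqueness is understood up to a permutation of the sources.

Given $(W,H)$, call an invertible matrix $Q$ *feasible* if
$$\mathbf 1^TQ=\mathbf 1^T,\qquad QH\succeq0,\qquad WQ^{-1}\succeq0.$$
Passing to $(WQ^{-1},QH)$ preserves the product and divides $\det(W^TW)$ by $(\det Q)^2$.

*Definition 3:* The pair $(W,H)$ is *locally minimal* if $I$ is a local maximizer of $\det Q$ over the feasible matrices. It is *extremal* if this local maximum is strict, or if $(W,H)$ maximizes $\zeta(W)+\zeta(H)$ among the optimal solutions of (4).

Every local minimum of (4) or (5) satisfying A1) is locally minimal. Strict local minima, and in particular unique optimal solutions, are extremal. By compactness, (4) has an extremal optimal solution whenever it is feasible.

The perturbations that keep every zero of $H$ form the space
$$\mathcal L=\{X:\ \mathbf 1^TX=0,\ \ x_i\perp E_i\text{ for all }i\}.$$
For $X\in\mathcal L$ and small $|\tau|$, we have $(I+\tau X)H\succeq0$. Suppose that $(W,H)$ is locally minimal and that $I+\tau X$ is feasible for all small $|\tau|$. Expanding $\log\det(I+\tau X)$ to second order gives
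$$\operatorname{tr}X=0,\qquad\operatorname{tr}X^2\ge0. \tag{6}$$

*Proposition 3:* Let $(W,H)$ be locally minimal. Let $S$ be a set of $s\ge1$ indices whose columns in $W$ all have the same support. Then
$$\sum_{i\in S}\rho_i\ge\binom s2+1. \tag{7}$$
In particular, $W\succ0$ implies $\zeta(H)\ge\binom r2+1$.

The case $s=1$ is [1, Proposition 5].

Following [1], $H$ is *unfactorable* if $H=GH'$, with $G\in\mathbb R_+^{r\times r}$ and $H'\succeq0$, forces $G$ to be a scaled permutation matrix. The sufficient condition for this in [1, Proposition 3] is $k=0$. Local minima need not satisfy that condition, but its conclusion still holds.

*Proposition 4:* If $(W,H)$ is locally minimal and $W\succ0$, then $H$ is unfactorable.

Propositions 3 and 4 are proved in Appendix B. Extremal pairs obey stronger inequalities.

*Proposition 5:* Let $(W,H)$ be extremal, let $z=\zeta(W)$, and let $S$ be any set of $s\ge1$ indices. Then
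$$\sum_{i\in S}k_i\le r-s+(s-1)^2+z,\qquad k\le2r\sqrt{r+z}. \tag{8}$$
If $W\succ0$, then
$$\sum_{i\in S}k_i\le r-s-1+\binom s2,\qquad k\le r\big(\sqrt{2r}-1\big), \tag{9}$$
and hence $\zeta(H)\ge r^2-r\sqrt{2r}$.

The proof is in Appendix C.

Recall that $H$ is *sufficiently scattered* if $q^TH\succeq0$ implies $\mathbf 1^Tq\ge\|q\|$, with equality only for nonnegative multiples of the $e_i$. In this case $(W,H)$ is the unique optimal solution of (4) for $V=WH$ [5]; see also [6].

*Proposition 6:* The total defect is zero in each of the following cases:

1. $H$ is sufficiently scattered;
2. $H$ is generic, $W\succ0$, and $(W,H)$ is locally minimal.

The first case is essentially known [4]. Both are proved in Appendix D. We can now state the main result.

***Theorem 1:*** Let $(W,H)$ be locally minimal, let $H$ be regular, and let $(\widehat W,\widehat H)$ be any competitor.

1. If $W\succ0$, then
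$$\mathcal S(H)\ge\Big(\frac12+\frac1{r(r-1)}\Big)\mathcal S(\widehat H).$$
2. If $W\succ0$ and $(W,H)$ is extremal, then
$$\mathcal S(H)\ge\Big(1-\sqrt{2/r}\Big)\mathcal S(\widehat H).$$
3. If $W$ has $z$ zeros and $(W,H)$ is extremal, then
$$\mathcal S(H)\ge\Big(1-\frac{2\sqrt{r+z}}{r-1}\Big)\mathcal S(\widehat H).$$
4. If $W\succ0$ and $H$ is generic, then $\mathcal S(H)\ge\mathcal S(\widehat H)$.
5. If $H$ is sufficiently scattered, then $(W,H)$ is the unique optimal solution of (4) for $V=WH$, and $\mathcal S(H)\ge\mathcal S(\widehat H)$.

*Proof:* Insert the bounds on $k$ into (3). For 1), Proposition 3 gives $k\le\binom r2-1$. For 2), use (9) and $(\sqrt{2r}-1)/(r-1)\le\sqrt{2/r}$. For 3), use (8). For 4) and 5), use Proposition 6. The uniqueness in 5) is the result quoted from [5]. ∎

*Remark 1:* Pure sources imply both regularity and sufficient scattering, so 5) contains [1, Lemma 1]. Part 4) needs no scattering condition. For a positive basis, a generic encoding is the sparsest whenever the volume criterion can recover it even locally. None of the constants depends on $M$ or $N$.

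## III. CONSTRUCTIONS

This section shows that the losses allowed by Theorem 1 occur even at global optima.

### A. A Criterion for Optimality

Call a stochastic matrix $H_0$ *centered* if, for every $i$,
$$\mathbf 1-e_i=\sum_{t\in Z_i}\lambda_{it}h_t\quad\text{with all }\lambda_{it}>0. \tag{10}$$
This is a strict form of Klee's centroid condition [10]. A local optimum can be made global by appending positive columns, a device used for rigid factorizations in [14, Corollary 4.7].

*Lemma 1:* Let $H_0$ be centered, with space $\mathcal L$. Let $H=[H_0\ \ P]$, where $P\succ0$ is stochastic and sufficiently close to $I$, and let $V=WH$.

1. If every $Y\in\mathcal L$ has only real eigenvalues, then $(W,H)$ is optimal for (4).
2. Suppose that $\operatorname{tr}Y^2>0$ for every nonzero $Y\in\mathcal L$ that satisfies $(WY)_{mj}\le0$ whenever $w_{mj}=0$. Then $(W,H)$ is the unique optimal solution.
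3. If $W\succ0$, then some competitor has $\zeta(\widehat H)\ge r(r-1)$.
4. Suppose that each column of $H_0$ has exactly one zero and that the columns indexed by each $Z_i$ are independent. Then $H$ is regular for almost every such $P$.

The proof is in Appendix E.

### B. Prescribing the Defects

Choose subspaces $\mathcal B_i\subseteq\{b:b_i=0,\ \mathbf 1^Tb=0\}$, and put $E_i=(\mathcal B_i\oplus\mathbb Re_i)^\perp$. This space contains the centroid $c_i=(\mathbf 1-e_i)/(r-1)$.

In $E_i\cap\{h:\mathbf 1^Th=1\}$, take a small full-dimensional simplex with centroid $c_i$. Its vertices form a basis of $E_i$, and each is nonnegative with exactly one zero. Let $H_0$ consist of these vertices for all $i$.

Then $H_0$ is centered and satisfies the hypothesis of Lemma 1(4). Moreover,
$$k_i=\dim\mathcal B_i,\qquad\zeta(H_0)=r(r-1)-k.$$
The space $\mathcal L$ consists of the matrices $Y=B-\operatorname{diag}(B^T\mathbf 1)$, where row $i$ of $B$ lies in $\mathcal B_i$. For these matrices,
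$$\operatorname{tr}Y=0,\qquad\operatorname{tr}Y^2=\operatorname{tr}B^2+\|B^T\mathbf 1\|^2. \tag{11}$$

Suitable subspaces come from finite geometry. A *line system* is a family of subsets of $\mathcal I_{r-1}$, called lines, such that two distinct indices lie on at most one line. Each line has one distinguished element, its *head*. Its other elements are its *members*.

*Lemma 2:* Given a system of $m$ lines, there is a unique optimal solution $(W,H)$ of (4), for suitable data, with the following properties. The matrix $H$ is regular, $\zeta(H)=r(r-1)-k$, and $k_i$ is the number of lines of which $i$ is a member. Furthermore:

1. if the heads are distinct, $W$ can be any positive matrix satisfying A1) and A2);
2. for arbitrary heads, $W$ can be chosen with $r+2m$ zeros.

In case 1), some competitor has at least $r(r-1)$ zeros in its encoding matrix.

The proof is in Appendix F.

### C. Sharpness and Nonuniqueness

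***Theorem 2:*** Each of the following occurs, with $H$ regular, for suitable data.

1. For every $r\ge3$, an optimal solution has $W\succ0$ and $\zeta(H)=\binom r2+1$, while a competitor has $\zeta(\widehat H)\ge r(r-1)$. Thus the constant in Theorem 1(1) is exact.
2. Let $r\ge5$, and let $p$ be the largest prime with $p^2<r$. A unique optimal solution has $W\succ0$ and $\zeta(H)=r(r-1)-p^2(p-1)$, while a competitor has $\zeta(\widehat H)\ge r(r-1)$. Hence
$$\mathcal S(H)\le\Big(1-\frac{1-o(1)}{\sqrt r}\Big)\mathcal S(\widehat H)\qquad(r\to\infty).$$
3. For each $s\ge1$ with $\binom{s+1}2<r$, a unique optimal solution with $W\succ0$ attains equality in the first inequality of (9).
4. For $r\ge36$ and every $z\ge0$, a unique optimal solution has $\zeta(W)\le z$ and $k\ge c\,r\min\{\sqrt{r+z},\,r\}$, where $c>0$ is absolute. Thus the bound on $k$ in (8) has the right order for $z\le r^2$.

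*Proof:* 1) Take $\mathcal B_i=\{b:b_i=0,\ \mathbf 1^Tb=0,\ b_1=\dots=b_{i-1}\}$. Then $\rho_1=1$ and $\rho_i=i-1$ for $i\ge2$, and these numbers sum to $\binom r2+1$.

For $Y\in\mathcal L$ and $l<i$, row $i$ of $Y$ annihilates $U_{\mathcal I_l}$. As $\mathbf 1^TY=0$, the matrix $Y$ preserves the complete flag
$$0=U_{\mathcal I_1}\subset\dots\subset U_{\mathcal I_r}\subset\mathbb R^r.$$
Its eigenvalues are therefore real. Apply Lemma 1 with any $W\succ0$.

2) Identify $p^2$ of the indices in $\mathcal I_{r-1}$ with $\mathbb Z_p^2$. Use the $p^2$ lines
$$C_{uv}=\{(x,ux+v):x\in\mathbb Z_p\},\qquad u,v\in\mathbb Z_p,$$
and give $C_{uv}$ the head $(u,u^2+v)$. The heads are distinct, and each line has $p-1$ members. Apply Lemma 2(1). The prime number theorem gives $p=(1-o(1))\sqrt r$.

3) Let $S=\mathcal I_s$, and use $s+1,\dots,r-1$ as heads of one line each. Give $\binom s2$ of these lines the distinct pairs from $S$ as members. Give each remaining line the single member $1$. The defects in $S$ sum to $r-s-1+\binom s2$.

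4) For $z<9r$, use 2) and Bertrand's postulate. Otherwise, let $a=\min\{\sqrt{(z-r)/2},\,r/3\}$, so that $a\ge2\sqrt r$. Choose a prime $p\in(a/2,a]$, and put $\ell=\lfloor(r-1)/p\rfloor$. Then $2\le\ell\le p$.

Restrict the lines $C_{uv}$ to $0\le x<\ell$, and choose any heads. Lemma 2(2) gives $\zeta(W)=r+2p^2\le z$ and $k=p^2(\ell-1)\ge p(r-1)/4$. ∎

One might hope that nonuniqueness requires exceptional data, so that Theorem 1(2) would apply to almost every optimal solution. This is false.

***Theorem 3:*** For every $r\ge4$ and a suitable $N$, there is a nonempty open subset of the stochastic $r\times N$ matrices on which (4) has infinitely many optimal solutions. For each $V$ in this set, some optimal solution has $W\succ0$ and
$$\zeta(H)=r(r-1)-\big\lfloor(r-1)^2/4\big\rfloor,$$
while a competitor has $\zeta(\widehat H)\ge r(r-1)$.

The proof is in Appendix G.

## IV. EXAMPLES

*Example 1 (regularity cannot be omitted):* Let $r=3$. Let $H$ consist of the six permutations of $(3/4,1/4,0)^T$, together with $n\ge1$ interior points of the segment from $(3/4,1/4,0)^T$ to $(3/4,0,1/4)^T$.

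The cone $\{q:q^TH\succeq0\}$ is generated by the $e_i$ and the permutations of $(-1,3,3)^T$. Since $5>\sqrt{19}$, the matrix $H$ is sufficiently scattered. Take $W=(J+I)/4$ and $Q=(3J-4I)/5$. Then $WQ^{-1}=(7J-5I)/16\succ0$ and $QH\succeq0$.

The unique optimal solution has $6$ zeros, whereas $QH$ has $6+n$. Sufficient scattering alone therefore gives no positive lower bound on the ratio of sparseness.

*Example 2 (some assumption on $W$ is needed):* Let $W=I$ and $H=(J-I)/(r-1)$. Let $Q$ be feasible and close to $I$, and put $G=Q^{-1}\succeq0$ and $H'=QH\succeq0$. Then
$$0=h_{ii}=\sum_jg_{ij}h'_{ji},$$
where $h'_{ji}>0$ for $j\ne i$. Hence $G$ is diagonal, and so $G=I$.

Thus $(W,H)$ is a strict local minimum. However, $H$ has only $r$ zeros and is factorable as $H\cdot I$. So the hypotheses on $W$ in Propositions 3 and 4 cannot be dropped.

## V. CONCLUSION

The sparseness of MVC NMF was bounded without pure sources. For a positive basis and a regular encoding, every local minimum has more than half the best possible sparseness, and the constant obtained is exact. For unique solutions the worst relative loss has order $r^{-1/2}$, and for generic encodings there is no loss. These results concern the solutions of the models and do not address the cost of finding them.

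Two constants remain undetermined, both for positive bases. The largest total defect of a unique solution lies between $(1-o(1))r^{3/2}$ and $\sqrt2\,r^{3/2}$. The best ratio valid for all local minima of almost all data lies asymptotically between $1/2$ and $3/4$.

## APPENDIX A
## PROOF OF PROPOSITION 1

In case 1), $q^TH\succeq0$ forces $q\succeq0$, so $Z(q)=Z_S$.

In case 2), the columns indexed by $Z(q)$ lie in a hyperplane. There are therefore at most $r-1$ of them, and they are independent.

In case 3), it suffices to show that the columns indexed by $Z(q)\setminus Z_S$ are independent after restriction to the rows in $S$. Suppose that $T$ indexes a minimal dependent subfamily. Let $R\subseteq S$ be the set of rows in which this subfamily has a nonzero entry. Then $R\ne\emptyset$, because $T\cap Z_S=\emptyset$.

The rank of a matrix with algebraically independent nonzero entries is the size of a largest matching in its support [18]. By Hall's theorem, some $T'\subseteq T$ meets fewer than $|T'|$ rows of $S$. Such a subfamily is dependent, so $T'=T$ and $|R|\le|T|-1$.

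By minimality, the submatrix $H_{R,T}$ has rank $|T|-1$. It therefore has full row rank. Now $q_R^TH_{R,T}=0$ gives $q_R=0$, which contradicts $\emptyset\ne R\subseteq S$. ∎

## APPENDIX B
## PROOFS OF PROPOSITIONS 3 AND 4

*Proposition 3.* We first show that
$$\text{for all }i\ne l\text{ there is a }t\text{ with }h_{it}=0<h_{lt}. \tag{12}$$
This is the boundary condition of [17], obtained by the shear used in [1].

If (12) fails, let $Q=I+\tau(e_l-e_i)e_l^T$. For small $\tau>0$ we have $QH\succeq0$. Also,
$$Q^{-1}=I-\frac{\tau}{1+\tau}(e_l-e_i)e_l^T\succeq0.$$
Thus $Q$ is feasible and $\det Q=1+\tau$, a contradiction. This proves (12), and hence the case $s=1$.

Now let $s\ge2$. Consider the matrices $X$ that are supported on $S\times S$, have zero column sums, and act on $U_S$ as $aI+A$ with $A$ skew-symmetric. Such an $X$ is specified by $a$, $A$, and $X\mathbf 1_S\in U_S$. These matrices form a space of dimension
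$$1+\binom{s-1}2+(s-1)=\binom s2+1.$$
Membership in $\mathcal L$ imposes at most $\sum_{i\in S}\rho_i$ linear conditions on this space. If (7) fails, it contains a nonzero $X\in\mathcal L$.

The matrix $(I+\tau X)^{-1}$ mixes only the columns of $W$ indexed by $S$. These have a common support, so $I+\tau X$ is feasible for small $|\tau|$, and (6) applies. The range of $X$ lies in $U_S$. Hence $\operatorname{tr}X=(s-1)a$, which gives $a=0$. Then $\operatorname{tr}X^2=-\|A\|^2$, which gives $A=0$.

Consequently, $X=u\mathbf 1_S^T$ for some $u\ne0$. Choose $i\in S$ with $u_i\ne0$. Since $x_i\perp E_i$, every column indexed by $Z_i$ vanishes on all of $S$. This contradicts (12). ∎

*Proposition 4.* Let $H=GH'$ with $G,H'\succeq0$. The matrix $G$ is invertible, and after rescaling it is stochastic.

For every stochastic $G'$ near $G$, the matrix $Q=G'G^{-1}$ is feasible, because $QH=G'H'\succeq0$ and $W\succ0$. Hence $|\det|$ has a local maximum at $G$ on the polytope of stochastic matrices.

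Consider the face of this polytope that contains $G$ in its relative interior. It is a product of simplices, one for each column. In affine coordinates chosen column by column, the determinant has degree at most one in each variable, so it is harmonic. Having an interior local extremum, it is constant on the face.

Every vertex of the face is thus invertible. A vertex is obtained by choosing one position in the support of each column of $G$. Therefore these $r$ supports are pairwise disjoint, and $G$ is a permutation matrix. ∎

## APPENDIX C
## PROOF OF PROPOSITION 5

Call a nonzero nilpotent $X\in\mathcal L$ *flat* if $W(I+\tau X)^{-1}$ retains the zeros of $W$ for all $\tau$. Then $\det(I+\tau X)=1$, and $I+\tau X$ is feasible for small $|\tau|$.

An extremal pair has no flat matrix. This is clear for a strict local maximum. In the other case, note that $XH$ is nonzero and has zero column sums, so it has a negative entry. Increase $\tau$ from zero until a positive entry of $(I+\tau X)H$ or $W(I+\tau X)^{-1}$ first vanishes. This produces an optimal solution with more zeros, a contradiction.

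*Proof of (8).* The matrices with range in $U_S$ that annihilate $U_S$ form a space of dimension $(s-1)(r-s+1)$. Each satisfies $X^2=0$, so $(I+\tau X)^{-1}=I-\tau X$.

Impose $X\in\mathcal L$, and impose $(WX)_{mj}=0$ at the zeros of $W$. These are at most $\sum_{i\in S}\rho_i+z$ linear conditions, and a nonzero solution would be flat. Hence
$$\sum_{i\in S}\rho_i+z\ge(s-1)(r-s+1),$$
which is the first inequality of (8). Averaging it over all sets of size $s$ gives
$$k\le r\Big(\frac{r+z+1}s+s-3\Big).$$
If $\sqrt{r+z}\le r$, take $s=\lceil\sqrt{r+z}\rceil$ to obtain $k\le2r\sqrt{r+z}$. Otherwise this bound follows from $k\le r(r-1)$.

*Proof of (9).* The case $s=1$ follows from Proposition 3. For $s\ge2$, fix a basis $u_1,\dots,u_{s-1}$ of $U_S$. Consider the matrices $X$ with range in $U_S$ such that
$$Xu_l\in\operatorname{span}(u_1,\dots,u_{l-1}),\qquad1\le l\le s-2.$$
They form a space of dimension
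$$\binom{s-2}2+(s-1)(r-s+2)=\binom{s-1}2+(s-1)(r-s+1)+1.$$
Each has at most one nonzero eigenvalue, counted with multiplicity.

If such an $X$ lies in $\mathcal L$, then $W\succ0$ and (6) give $\operatorname{tr}X=0$. Thus $X$ is nilpotent, and it is flat unless it is zero. Therefore $\sum_{i\in S}\rho_i$ is at least the displayed dimension. This is the first inequality of (9).

Averaging with $s=\lceil\sqrt{2r}\rceil\le r$ gives
$$k\le r\Big(\frac{r-1}s+\frac{s-3}2\Big)\le r\big(\sqrt{2r}-1\big).$$
The bound on $\zeta(H)$ follows from (2). ∎

## APPENDIX D
## PROOF OF PROPOSITION 6

1) Let $x\perp E_i$. For small $\tau>0$, we have $(e_i\pm\tau x)^TH\succeq0$. Adding the two scattering inequalities gives
$$2\ge\|e_i+\tau x\|+\|e_i-\tau x\|.$$
This forces $x$ to be a multiple of $e_i$. Hence $\rho_i=r-1$.

2) For $x\perp E_i$, the matrix $e_ix^T-\operatorname{diag}(x)$ belongs to $\mathcal L$. Its trace is $-(\mathbf 1-e_i)^Tx$, which vanishes by (6). Hence $\mathbf 1-e_i\in E_i$, which is the linear part of Klee's condition.

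Rescale the columns so that the nonzero entries are algebraically independent. The relation $\mathbf 1-e_i\in E_i$ is decided by the vanishing of minors that are rational polynomials in these entries. It therefore holds for every algebraically independent choice of entries with the same zero pattern.

Apply this to the matrix obtained by doubling row $j\ne i$. Undoing the doubling gives $\mathbf 1-e_i-e_j/2\in E_i$. Thus $e_j\in E_i$ for all $j\ne i$, and $\rho_i=r-1$. ∎

## APPENDIX E
## PROOF OF LEMMA 1

Let $I+X$ be feasible for $(W,H_0)$. By $\mathbf 1^TX=0$ and (10),
$$-\operatorname{tr}X=\sum_ix_i^T(\mathbf 1-e_i)=\sum_i\sum_{t\in Z_i}\lambda_{it}\,|x_i^Th_t|\ge\gamma\operatorname{dist}(X,\mathcal L) \tag{13}$$
for some $\gamma>0$. Indeed, feasibility gives $x_i^Th_t\ge0$ for $t\in Z_i$, and the last sum is a seminorm on $\{X:\mathbf 1^TX=0\}$ with kernel $\mathcal L$.

*Local optimality in 1).* Put $\phi(X)=\log\det(I+X)-\operatorname{tr}X$, whose gradient is $O(\|X\|)$ near zero. Let $Y$ be the orthogonal projection of a small $X$ onto $\mathcal L$. Its eigenvalues are real, so $\phi(Y)\le0$. By (13),
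$$\log\det(I+X)\le\big(-\gamma+O(\|X\|)\big)\operatorname{dist}(X,\mathcal L)\le0.$$
The neighborhood on which this holds depends only on $\gamma$ and $r$.

*Strict local optimality in 2).* Suppose that $X_n\ne0$, $X_n\to0$, and each $I+X_n$ is feasible with determinant at least one. Then
$$0\le\operatorname{tr}X_n-\tfrac12\operatorname{tr}X_n^2+O(\|X_n\|^3).$$
With (13), this gives $\operatorname{dist}(X_n,\mathcal L)=O(\|X_n\|^2)$ and $\operatorname{tr}X_n^2\le O(\|X_n\|^3)$.

A limit point $Y$ of $X_n/\|X_n\|$ is therefore a nonzero element of $\mathcal L$ with $\operatorname{tr}Y^2\le0$. Moreover,
$$W(I+X_n)^{-1}=W-WX_n+O(\|X_n\|^2)\succeq0,$$
so $(WY)_{mj}\le0$ at the zeros of $W$. This contradicts the hypothesis.

*Global optimality.* Let $Q$ be feasible for $(W,H)$ with $|\det Q|\ge1$. Then $QP$ is stochastic and $|\det(QP)|\ge|\det P|$. By Hadamard's inequality, the only stochastic matrices with $|\det|\ge1$ are permutation matrices.

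By compactness, $Q$ is uniformly close to a permutation matrix when $P$ is close to $I$. After its rows are reordered, $Q$ lies in the neighborhood treated above. This proves 1) and 2).

*Proof of 3).* If $q\ne0$ and $q^TH\succeq0$, then $q^T=y^TP^{-1}$ with $y\succeq0$. For $P$ near $I$, it follows that $\mathbf 1^Tq>0$. It also follows that the polytope
$$\Pi=\{q:q^TH\succeq0,\ \mathbf 1^Tq=1\}$$
lies within $o(1)$ of the standard simplex as $P\to I$.

The polytope $\Pi$ contains every $e_i$. A vertex maximizing the $i$th coordinate is therefore $e_i+o(1)$, and it annihilates at least $r-1$ columns of $H$. Use these $r$ vertices as the rows of $\widehat Q$. Then $\widehat Q=I+o(1)$, so $(W\widehat Q^{-1},\widehat QH)$ is the required competitor.

*Proof of 4).* Suppose that $q\in\Pi$ annihilates a column of $H_0$ whose only zero is in position $i$. Since $q$ is within $o(1)$ of the standard simplex, $q=e_i+o(1)$. Thus $Z(q)$ meets at most one of the sets $Z_i$.

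For almost every $P$ and every $i$, any family of at most $r$ columns taken from $Z_i$ and $P$ is independent. The columns indexed by $Z(q)$ lie in a hyperplane, so they are independent. Hence $H$ is regular. ∎

## APPENDIX F
## PROOF OF LEMMA 2

Introduce a variable $f_{iC}$ for each line $C$ and each member $i$ of $C$. Fix a small $\varepsilon>0$. For $j\in C\setminus\{i\}$, set
$$b_{ij}=\begin{cases}f_{iC},&j\text{ is the head of }C,\\ \varepsilon\operatorname{sign}(j-i)\,f_{iC},&j\text{ is a member of }C.\end{cases}$$
This is unambiguous, because two indices lie on at most one line. Set all other entries in the first $r-1$ columns to zero, and choose column $r$ so that every row sums to zero. In particular, row $r$ vanishes, and $b_{ji}=0$ when $j$ is the head of a line containing $i$.

Let $\mathcal B_i$ be the space traced out by row $i$. Each $f_{iC}$ appears as an entry of that row, so $\dim\mathcal B_i$ is the number of lines of which $i$ is a member. Build $H_0$ as in Section III-B.

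Put $\sigma_C=\sum_if_{iC}$. Only pairs of members of one line contribute to $\operatorname{tr}B^2$, so
$$\operatorname{tr}B^2=-\varepsilon^2\sum_C\sum_{i\ne j}f_{iC}f_{jC}=\varepsilon^2\big(\|f\|^2-\|\sigma\|^2\big). \tag{14}$$

*Case 1).* Since the heads are distinct, the column sums of $B$ at the heads form a vector $g=\sigma+\varepsilon Lf$, where the linear map $L$ does not depend on $\varepsilon$. Thus $\|\sigma\|^2\le2\|g\|^2+2\varepsilon^2\|Lf\|^2$. By (11) and (14),
$$\operatorname{tr}Y^2\ge(1-2\varepsilon^2)\|g\|^2+\varepsilon^2\big(\|f\|^2-2\varepsilon^2\|Lf\|^2\big).$$
For small $\varepsilon$, this is positive for all $f\ne0$. Lemma 1 gives the claims.

*Case 2).* Form a matrix with the rows $(\mathbf 1-e_j)^T$ for $j\in\mathcal I_r$. For each line $C$ with head $j$, add the two rows
$$\big(\mathbf 1-e_j\pm\tfrac12\mathbf 1_{C\setminus\{j\}}\big)^T.$$
Multiply the matrix by a small positive number, and append a positive row that makes it stochastic. The resulting $W$ has rank $r$ and exactly $r+2m$ zeros.

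Let $Y\in\mathcal L$ satisfy the sign conditions of Lemma 1(2). The first $r$ rows of $W$ give $y_{jj}\ge0$ for all $j$. Since $\operatorname{tr}Y=0$, every $y_{jj}$ vanishes. The two rows attached to $C$ then give $\sigma_C=0$.

By (11) and (14), $\operatorname{tr}Y^2\ge\varepsilon^2\|f\|^2>0$ for $Y\ne0$. Lemma 1 again applies. ∎

## APPENDIX G
## PROOF OF THEOREM 3

Let $s=\lfloor r/2\rfloor$, $S=\mathcal I_s$, and $K=\mathcal I_r\setminus S$. Let $H_0$ have the following columns:

1. the vectors $e_i$ for $i\in S$;
2. the vector $c=\mathbf 1_K/(r-s)$;
3. for each $j\in K$, a group of $r-s-1$ stochastic vectors that vanish only at $j$.

We require each group, together with $e_1,\dots,e_s$, to be a basis of $\{h:h_j=0\}$ in which $\mathbf 1-e_j$ has positive coordinates. To obtain such a group, take independent positive vectors on $K\setminus\{j\}$ whose average is uniform. Then give them small positive entries on $S$ and normalize.

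For $i\in S$, we have $\mathbf 1-e_i=\sum_{l\in S\setminus\{i\}}e_l+(r-s)c$. Hence $H_0$ is centered. Counting its zeros gives
$$\zeta(H_0)=r(r-1)-s(r-1-s)=r(r-1)-\lfloor(r-1)^2/4\rfloor.$$

Let $Y\in\mathcal L$. For $j\in K$, row $j$ of $Y$ is a multiple of $e_j^T$. For $i\in S$, row $i$ vanishes on $S\setminus\{i\}$. Thus $Y$ is upper triangular.

Take an invertible stochastic $W\succ0$ of size $r\times r$, and let $H=[H_0\ \ P]$. By Lemma 1, $(W,H)$ is optimal and has a competitor with at least $r(r-1)$ zeros. The nonzero matrix $X=(e_1-e_2)(e_{r-1}-e_r)^T$ lies in $\mathcal L$ and satisfies $X^2=0$. Hence $I+\tau X$ gives a continuum of optimal solutions.

It remains to show that this structure survives perturbation. Let $V'$ be stochastic and close to $WH$, and put $H_1=W^{-1}V'$. Its columns sum to one. Denote by $e_l'$ and $c'$ its columns corresponding to $e_l$ and $c$. Define the rows $q_i^T$ of a matrix $Q$ as follows.

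- For $j\in K$, let $q_j$ annihilate the $r-1$ columns of $H_1$ indexed by $Z_j$, with $q_j^Tc'=1/(r-s)$.
- For $2\le i\le s$, let $q_i$ be the vector nearest to $e_i$ such that $q_i^Te_l'=\delta_{il}$ for $l\in S$ and $q_i^Tc'=0$.
- Let $q_1=\mathbf 1-\sum_{i\ne1}q_i$.

Then $Q\to I$ as $V'\to WH$, and $\mathbf 1^TQ=\mathbf 1^T$. Also, $Qe_l'=e_l$ for $l\in S$, and $Qc'=c$.

Therefore $V'=(WQ^{-1})(QH_1)$ is a factorization of the same form, close to $(W,H)$, with the same zeros and the same space $\mathcal L$. The coefficients in (10) vary continuously, so $\gamma$ in (13) can be chosen uniformly near $H_0$.

The closeness of $P$ to $I$ needed in Lemma 1(1) depends only on $\gamma$ and $r$. The closeness needed in Lemma 1(3) is uniform near $W$. If $P$ was chosen sufficiently close to $I$, all the conclusions thus hold for every $V'$ in a neighborhood of $WH$. ∎

## REFERENCES

[1] G. Zhou, S. Xie, Z. Yang, J.-M. Yang, and Z. He, "Minimum-volume-constrained nonnegative matrix factorization: Enhanced ability of learning parts," *IEEE Trans. Neural Netw.*, vol. 22, no. 10, 2011.

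[2] D. D. Lee and H. S. Seung, "Learning the parts of objects by non-negative matrix factorization," *Nature*, vol. 401, pp. 788–791, 1999.

[3] M. D. Craig, "Minimum-volume transforms for remotely sensed data," *IEEE Trans. Geosci. Remote Sens.*, vol. 32, no. 3, pp. 542–552, 1994.

[4] K. Huang, N. D. Sidiropoulos, and A. Swami, "Non-negative matrix factorization revisited: Uniqueness and algorithm for symmetric decomposition," *IEEE Trans. Signal Process.*, vol. 62, no. 1, 2014.

[5] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, vol. 63, no. 9, 2015.

[6] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, vol. 53, no. 10, 2015.

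[7] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

[8] O. Vu Thanh and N. Gillis, "Maximum-volume nonnegative matrix factorization," arXiv:2602.04795, 2026.

[9] Q. Qi, Z. Chen, and P. G. M. van der Heijden, "Identification of NMF by choosing maximum-volume basis vectors," arXiv:2603.24227, 2026.

[10] V. Klee, "Facet-centroids and volume minimization," *Studia Sci. Math. Hungar.*, vol. 21, 1986.

[11] J. O'Rourke, A. Aggarwal, S. Maddila, and M. Baldwin, "An optimal algorithm for finding minimal enclosing triangles," *J. Algorithms*, vol. 7, no. 2, 1986.

[12] G. Vegter and C. Yap, "Minimal circumscribing simplices," in *Proc. 3rd Canad. Conf. Comput. Geom.*, 1991.

[13] Y. Zhou and S. Suri, "Algorithms for a minimum volume enclosing simplex in three dimensions," *SIAM J. Comput.*, vol. 31, no. 5, 2002.

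[14] R. Krone and K. Kubjas, "Uniqueness of nonnegative matrix factorizations by rigidity theory," arXiv:1902.02868, 2019.

[15] M. Abdolali and N. Gillis, "Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms," arXiv:2007.11446, 2020.

[16] J. E. Cohen and N. Gillis, "Identifiability of complete dictionary learning," *SIAM J. Math. Data Sci.*, vol. 1, no. 3, 2019.

[17] H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen, and S. H. Jensen, "Theorems on positive data: On the uniqueness of NMF," *Comput. Intell. Neurosci.*, 2008.

[18] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards*, vol. 71B, 1967.
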